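# Polylogarithmic Training Graphs Suffice for Size Generalization on Almost Every High-Dimensional Lipschitz Graphon

Claude

*Autonomous unpublished manuscript*

## Abstract

Size generalization bounds for message passing neural networks (MPNNs) on graphon random graphs decay polynomially in the number $N$ of nodes of a training graph. We ask how far the error can be reduced by pooling many graphs. For some Lipschitz graphons it stays of order at least $1/N$, however many unweighted graphs are pooled. We prove that these graphons are exceptional.

For almost every Lipschitz graphon on $[0,1]^D$ with $D\ge15$, in the sense of prevalence, the law of $N$-node graphs determines the graphon, among all graphons, up to error $\exp(-N^\beta)$ for all large $N$. Here $\beta$ is any number below $\log_2(2-16/(D+2))$, which tends to $1$ as $D$ grows. No node features are needed. For unweighted featureless graphs the error is almost always at least $\exp(-60N^2)$, so the training size needed for accuracy $\varepsilon$ lies between two powers of $\log(1/\varepsilon)$.

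With one such graphon per class, $n$ training graphs per class determine the infinite-size risks of all MPNNs of bounded depth, width and Lipschitz norm to within $\exp(-\min\{N,\log n\}^\beta)$, with high probability. This includes Wasserstein barycenter readouts. The results are asymptotic, with thresholds that depend on the graphon, and we give no efficient algorithm.

## 1. Introduction

MPNNs are often trained on small graphs and used on large ones. The usual theory assumes that graphs of all sizes are sampled from a common graphon, and compares the output on an $N$-node graph with its infinite-size limit. Maskey et al. (2022) bound the difference, uniformly over networks, by roughly $N^{-1/(2D+2)}$, where $D$ is the dimension of the latent space.

Chu et al. (2023) point out that this guarantee is weak when $D$ is large and only small graphs are available. Their remedy is a consensus across graphs. The Wasserstein barycenter matching (WBM) layer pools the training graphs of a class in order to estimate the limiting distribution of its node embeddings. The rates they state are again polynomial in $N$.

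Their proposal raises a question that does not depend on the architecture: *how much can any consensus of $N$-node graphs reveal about large graphs?* In the worst case an error of order $1/N$ remains (Prop. 4.2). One might expect a high-dimensional graphon with detail at every scale to be at least as difficult. We show that a typical such graphon needs exponentially fewer nodes. Its fine structure lets counts of trees with $N$ vertices resolve $\exp(N^\beta)$ regions of the latent space.

Our contributions are as follows. They hold for $\alpha$-Hölder graphons on the uniform cube $[0,1]^D$ with $D>14\alpha$, and so for Lipschitz graphons with $D\ge15$.

- For almost every graphon and all large $N$, the densities of trees with at most $N$ vertices and of the 4-cycle determine it to within $\exp(-N^\beta)$, where $\beta=1-O(\alpha/D)$. The competing graphon is arbitrary (Thm. 4.4).
- For almost every graphon, unweighted featureless $N$-node graphs leave an uncertainty of at least $\exp(-60N^2)$ for all large $N$ (Thm. 4.5).
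- With one graphon per class, a consensus based on these densities estimates the limiting embedding distributions and risks of a bounded class of Lipschitz MPNNs at the rate $\exp(-\min\{N,\log n\}^\beta)$ (Thm. 4.6).

## 2. Related Work

**Size generalization of MPNNs.** Yehudai et al. (2021) and Bevilacqua et al. (2021) study failures under size shift and ways to prevent them. Convergence to a graphon limit is analyzed by Keriven et al. (2020), Ruiz et al. (2020) and Maskey et al. (2022). For a fixed network with mean-type aggregation, Cordonnier et al. (2024) obtain $N^{-1/2}$ up to logarithms. Levin et al. (2025) and Levin & Chandrasekaran (2026) give general frameworks for transfer across sizes. These works compare a function's values at different sizes, whereas we allow any use of the training distribution. Tahmasebi & Weber (2026) obtain rates in $n$ alone, assuming that the target transfers across sizes by an exact norm-preserving map. We assume no such map.

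**Determining a graphon from small subgraphs.** The inverse counting lemma determines every graphon from its $N$-node law to within $O((\log N)^{-1/2})$ in cut distance (Borgs et al., 2008). Step graphons are determined exactly (Lovász & Sós, 2008). With $q$ steps, $4q^2-q$ vertices suffice, or $2q+1$ if the degrees are distinct (Grzesik et al., 2023). Allman et al. (2011) and Jochmans (2024) prove identification results for models with finitely many latent types. Graphons determined exactly by finitely many densities form a meager set (Lovász & Szegedy, 2011). We know of no earlier superpolynomial rate for a typical graphon on a continuous latent space.

**Miscellaneous.** Using rooted subgraph densities as indicators, followed by sums of squares and the 4-cycle, is an idea from the forcing literature above, going back to Chung et al. (1989). Lemma B.1 is a quantitative version of it. Lemma B.2 uses classical rank-one perturbation arguments (Simon, 2005). Encoding information in a graphon so that densities can read it appears, in a different form, in Cooper et al. (2018). Our iteration offsets polynomial losses by squaring an error, as Nash–Moser schemes do. Prop. 4.2 is the moment obstruction familiar from binomial mixtures (Tian et al., 2017). The main new ingredient is the amplification in Sects. B.2 and B.3.

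## 3. Preliminaries

**Definition 3.1** (random graph model). A *model* $\mathcal G=(\chi,\mu,W,f)$ consists of a standard probability space $(\chi,\mu)$, a symmetric measurable kernel $W:\chi^2\to[0,1]$, and a measurable signal $f:\chi\to[0,1]^F$. An $N$-node graph has unobserved positions $X_1,\dots,X_N$ drawn independently from $\mu$, and features $f(X_i)$. Its edges are either *weighted*, with $a_{ij}=W(X_i,X_j)$, or *unweighted*, with conditionally independent $a_{ij}\sim\mathrm{Bernoulli}(W(X_i,X_j))$.

We write $Tu(x)=\int W(x,y)u(y)\,d\mu(y)$. Norms and spectra of kernels refer to their integral operators.

**Definition 3.2** (distance between models). Set
$$\operatorname{dist}(\mathcal G,\mathcal G')=\inf_\pi\Big(\|W-W'\|_{L^2(\pi)\to L^2(\pi)}+\|f-f'\|_{L^2(\pi)}\Big),$$
where $\pi$ ranges over couplings of $\mu$ and $\mu'$, and all functions are lifted to $\chi\times\chi'$. This distance dominates the cut distance.

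**Definition 3.3** (motif statistics). Let $H$ be a simple graph with root $1$, and let $q(z)$ be one of $1$, $z_l$, $z_l^2$ with $l\le F$. Put
$$t_q(H,\mathcal G)=\mathbb E\Big[q(f(X_1))\prod_{ij\in E(H)}a_{ij}\Big].$$
The value is the same for weighted and unweighted edges. For $N\ge4$, the *statistics of order $N$* are these numbers for rooted trees with at most $N$ vertices, together with $t_1(C_4,\mathcal G)$. There are at most $(2F+2)4^N$ of them. We denote their largest discrepancy between two models by $\delta_N(\mathcal G,\mathcal G')$.

Fix $0<\alpha\le1$. Let $\mathcal B$ be the Banach space of symmetric $\alpha$-Hölder functions on $[0,1]^D\times[0,1]^D$. Let $\mathcal K\subset\mathcal B$ be the open set of kernels with $0<W<1$.

**Definition 3.4** (almost every kernel; Hunt et al., 1992). A Borel set $\mathcal N\subset\mathcal B$ is *shy* if some compactly supported random element $\Delta$ of $\mathcal B$ satisfies
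$$\mathbb P(W_0+\Delta\in\mathcal N)=0\quad\text{for every }W_0\in\mathcal B.$$
A property holds for *almost every* $W\in\mathcal K$ if the exceptions lie in a shy set.

This notion, called prevalence, agrees with "Lebesgue almost every" in finite dimensions.

**Definition 3.5** (graphon MPNN). A network $\Theta=(\Phi^{(l)},\Psi^{(l)})_l$ starts from $f^{(0)}=f$ and computes
$$f^{(l)}(x)=\Psi^{(l)}\left(f^{(l-1)}(x),\ \frac{\int W(x,y)\,\Phi^{(l)}(f^{(l-1)}(x),f^{(l-1)}(y))\,d\mu(y)}{\max\{T1(x),d_{\min}\}}\right).$$
The law of its last-layer embedding under $\mu$ is denoted by $\nu_\Theta(\mathcal G)$.

Here $d_{\min}>0$ is fixed. When all degrees are at least $d_{\min}$, this is the mean aggregation used by Chu et al. (2023).

## 4. Method

Sect. 4.1 defines the error that remains after unlimited pooling. Sect. 4.2 describes the consensus, Sect. 4.3 states the results, and Sect. 4.4 gives their cost.

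### 4.1. Problem Formulation and Analysis

**Data generation.** Each class $j=1,\dots,Y$ has one model $\mathcal G^j$ and a given probability $h^j$. We observe $n$ independent $N$-node graphs from each class.

**The goal** is to estimate, for all networks at once, the distributions $\nu_\Theta(\mathcal G^j)$ and the infinite-size risk
$$R(\Theta)=\sum_jh^j\,\mathcal L\big(\nu_\Theta(\mathcal G^j),j\big).\tag{1}$$
The loss $\mathcal L$ includes the readout and is Lipschitz for the Wasserstein distance $\mathcal W_2$. This covers average pooling and WBM layers with arbitrary barycenters, followed by a Lipschitz loss. The distributions $\nu_\Theta(\mathcal G^j)$ are the limiting barycenters in Eq. (18) of Chu et al. (2023).

**Definition 4.1** (size gap). The *size gap* $\operatorname{gap}_N(\mathcal G)$ is the supremum of $\operatorname{dist}(\mathcal G,\mathcal G')$ over all models $\mathcal G'$ with the same law of $N$-node graphs as $\mathcal G$.

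No amount of $N$-node data can exclude these competitors. The gap can be polynomially large even for a smooth kernel.

**Proposition 4.2** (worst case). *For unweighted edges, constant features, the uniform cube and $W(x,y)=\frac14+\frac12x_1y_1$, we have $\operatorname{gap}_N\ge1/(16N)$.*

*Proof.* The $N$-node law depends only on the first $N-1$ moments of $x_1$. Replacing the uniform law of $x_1$ by the $N$-point Gauss quadrature law preserves these moments. Under any coupling, a uniform variable and a variable with $N$ values differ by at least $1/(4N)$ in mean. The degree function is $\frac14+\frac14x_1$, so $\|(T-T')1\|_2\ge1/(16N)$. ∎

### 4.2. The Motif Matching Consensus

**Definition 4.3** (motif matching consensus). Let $m=\min\{N,\lfloor(\log n)/5\rfloor\}$ and suppose $m\ge4$. Estimate each statistic of order $m$ by evaluating its integrand on fixed nodes of each class-$j$ graph and averaging over the $n$ graphs. Let $\mathcal C^j$ be the set of models whose statistics all lie within $e^{-2m}/2$ of these estimates. A *consensus* is any choice $\widehat{\mathcal G}^j\in\mathcal C^j$. Substituting it in (1) defines $\widehat R(\Theta)$.

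The definition uses neither $D$ nor $\alpha$, and it does not depend on the network.

### 4.3. Theoretical Analysis of the Consensus

We now assume that the true models live on the uniform cube, are $\alpha$-Hölder, and satisfy $D>14\alpha$ (Assumption A.1). Put
$$d=\frac D\alpha,\qquad\beta_*=\log_2\Big(2-\frac{16}{d+2}\Big)\in(0,1).\tag{2}$$
For example, $\beta_*>0.88$ for Lipschitz kernels with $D=100$.

**Theorem 4.4** (small graphs determine almost every graphon). *Under Assumption A.1, almost every $W\in\mathcal K$ has the following property. For every $\alpha$-Hölder signal $f$ and every $0<\beta<\beta_*$, there is $N_0$ such that, for all $N\ge N_0$ and every model $\mathcal G'$,*
$$\delta_N(\mathcal G,\mathcal G')\le e^{-2N}\quad\Longrightarrow\quad\operatorname{dist}(\mathcal G,\mathcal G')\le\exp(-N^\beta).$$
*In particular, $\operatorname{gap}_N(\mathcal G)\le\exp(-N^\beta)$ for $N\ge N_0$, with weighted or unweighted edges.*

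The signal may be constant, and no smoothness or dimension bound is imposed on $\mathcal G'$. The proof is in Appx. B.

**Theorem 4.5** (lower bound on the size gap). *Under Assumption A.1, with unweighted edges and constant features, almost every $W\in\mathcal K$ satisfies*
$$\operatorname{gap}_N(\mathcal G)\ge\exp(-60N^2)\quad\text{for all large }N.$$
*The competitor can be chosen $\alpha$-Hölder on the same cube.*

The proof is in Appx. D.

**Theorem 4.6** (size generalization). *With probability at least $1-4Y(F+1)\,n\exp(-n^{1/5}/2)$, we have $\mathcal G^j\in\mathcal C^j$ for every $j$. This holds for arbitrary models.*

*Suppose also that Assumptions A.1 and A.2 hold and that each class kernel has the property in Thm. 4.4. Let $0<\beta<\beta_*$. If $\min\{N,\log n\}$ is large enough, then on the same event every consensus satisfies*
$$\sup_\Theta\max_j\mathcal W_2\big(\nu_\Theta(\widehat{\mathcal G}^j),\nu_\Theta(\mathcal G^j)\big)+\sup_\Theta\big|\widehat R(\Theta)-R(\Theta)\big|\le\exp\big(-\min\{N,\log n\}^\beta\big).$$
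*The threshold depends on the class models, on $\beta$, and on the bounds in Assumption A.2.*

The proof is in Appx. C. A network that minimizes $\widehat R$ over any subclass is therefore optimal for $R$ in that subclass, up to twice this bound.

**Idea of the upper bound.** We approximate the indicators of small latent cubes by linear combinations of rooted tree densities. Applying $T$ costs one vertex, and multiplying two densities adds their numbers of non-root vertices.

A small random perturbation of the kernel contains rapidly oscillating functions, which we call *keys*. It is arranged so that $T$ maps a product of two keys of one level to a key of the next level. The rest of the kernel barely responds to these oscillations. If two keys are known up to errors $\eta,\eta'$, the cross terms in their product still oscillate. After a linear correction and a spectral filter, the error that matters is $\eta\eta'$.

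Each round thus doubles the tree size, and nearly squares both the number of keys and the error. This turns trees with $N$ vertices into $\exp(N^\beta)$ accurately known functions.

*Remark 4.7.* The perturbation can be chosen arbitrarily small in Hölder norm, independently of the starting kernel. Thm. 4.4 is therefore also a smoothed analysis of every kernel in $\mathcal K$. The perturbation is specially designed, as Def. 3.4 permits. We do not claim the result for a prescribed prior, such as a given Gaussian process.

### 4.4. Complexity Analysis

For almost every kernel and small $\varepsilon$, accuracy $\varepsilon$ is reached with
$$N=\big\lceil(\log1/\varepsilon)^{1/\beta}\big\rceil\ \text{nodes per graph},\qquad n=\lceil e^N\rceil\ \text{graphs per class}.$$
The number of graphs is quasi-polynomial in $1/\varepsilon$. In the setting of Thm. 4.5, a size gap below $\varepsilon$ requires $N\ge\sqrt{(\log1/\varepsilon)/60}$. In the worst case it requires $N\ge1/(16\varepsilon)$.

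The statistics can be computed in time polynomial in $n$. We give no efficient method for finding a model that matches them.

## 5. Conclusion and Discussion

For almost every high-dimensional Lipschitz graphon, a consensus of polylogarithmically small graphs determines the infinite-size behavior of Lipschitz MPNNs. Polynomial dependence on training size is thus not an information-theoretic barrier for typical graphons. We do not claim that ordinary training or the WBM objective attains our rate.

The threshold $N_0$ is not explicit and may be very large. In particular, the growth of $\beta_*$ with $D$ does not show that high dimension helps at a fixed size. The exact exponent, which lies between $\beta_*$ and $2$ for unweighted featureless graphs, remains open. So do Lipschitz kernels with $D\le14$, several graphons per class, and efficient computation.

---

**Organization of the appendix.** Section A lists the assumptions. Sections B, C and D prove Thms. 4.4, 4.6 and 4.5, respectively. Section E states the external results used.

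## A. Regularity Assumptions

**Assumption A.1** (true models).

1. The latent space is $[0,1]^D$ with the uniform measure.
2. The kernel belongs to $\mathcal K$ and the signal is $\alpha$-Hölder, where $0<\alpha\le1$.
3. $D>14\alpha$.

**Assumption A.2** (networks; used only in Thm. 4.6). Depth is bounded, and all widths, including $F$, are at most $F_{\max}$. The Lipschitz constants of the message and update functions, and their values at zero, are uniformly bounded. Each $\mathcal L(\cdot,j)$ is $\mathcal W_2$-Lipschitz. The loss may depend on trainable readout parameters if its Lipschitz constant stays bounded.

## B. The Upper Bound

For a rooted tree $H$, let $t_H(x)$ be its homomorphism density with the root fixed at $x$. Let $\mathcal P(k,B)$ be the set of formal sums $\sum_Hb_Ht_H$ over rooted trees with at most $k$ non-root vertices, subject to $\sum_H|b_H|\le B$. Such a sum can be evaluated on any bounded kernel. Gluing at the root and attaching a new root give
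$$\mathcal P(k,B)\,\mathcal P(k',B')\subset\mathcal P(k+k',BB'),\qquad T\,\mathcal P(k,B)\subset\mathcal P(k+1,B).\tag{B.1}$$

### B.1. Approximate indicators determine the model

**Lemma B.1** (stability). *Let $\mathcal G$ satisfy Assumption A.1, and divide the cube into $J=L^D$ cubes $Q_i$ of side $1/L$. Suppose that $k,B\ge1$ and that $p_i\in\mathcal P(k,B)$ satisfy $\|p_i-1_{Q_i}\|_4\le J^{-9}$ in $\mathcal G$. Then every model $\mathcal G'$ with $B^4\delta_{4k+1}(\mathcal G,\mathcal G')\le J^{-9}$ satisfies*
$$\operatorname{dist}(\mathcal G,\mathcal G')\le CL^{-\alpha/4},$$
*where $C$ depends only on $\mathcal G$.*

*Proof.* Let $p_i'$ be the same formal sum evaluated in $\mathcal G'$. Consider the quantities
$$\int p_{i_1}\cdots p_{i_r}\quad(r\le4),\qquad\int p_i\,q(f),\qquad\langle p_i,Tp_j\rangle.\tag{B.2}$$
Each is a combination of statistics of order $4k+1$ with coefficient sum at most $B^4$. Its values in the two models therefore differ by at most $J^{-9}$. By Hölder's inequality, replacing each $p_i$ by $1_{Q_i}$ in $\mathcal G$ changes it by $O(J^{-9})$.

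**A partition of the competitor.** For $v\in\mathbb R^J$, put
$$P(v)=\sum_iv_i^2(1-v_i)^2+\Big(1-\sum_iv_i\Big)^2.$$
Round each coordinate of $v$ to the nearer of $0$ and $1$, obtaining $b$. Then $|v-b|\le2\sqrt{P(v)}$ and $|1-\sum_ib_i|\le3\sqrt{JP(v)}$. The distance from $b$ to a nearest standard basis vector is at most $|1-\sum_ib_i|$. Hence $v$ is within $5\sqrt{JP(v)}$ of a standard basis vector.

The polynomial $P$ has coefficient sum $O(J^2)$ and vanishes at $(1_{Q_i}(x))_i$. Thus $\int P(p')\,d\mu'=O(J^{-7})$. Assigning each point to a nearest basis vector gives a measurable partition $(Q_i')$ of $\chi'$ with
$$\sum_i\|p_i'-1_{Q_i'}\|_2^2=O(J^{-6}).$$
By (B.2), each of
$$\mu'(Q_i'),\qquad\int_{Q_i'}q(f')\,d\mu',\qquad\iint_{Q_i'\times Q_j'}W'\,d\mu'\,d\mu'\tag{B.3}$$
is within $O(J^{-3})$ of its counterpart in $\mathcal G$. Choose a coupling of $\mu,\mu'$ under which the cell indices differ with probability $O(J^{-2})$, and lift both models to it.

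**The signals.** Let $z_i$ be the value of $f$ at the center of $Q_i$. Expanding the square and using (B.3) gives
$$\sum_i\int_{Q_i'}|f'-z_i|^2\,d\mu'=O(L^{-2\alpha}+J^{-2}).$$
Hence $\|f-f'\|_2=O(L^{-\alpha})$.

**The kernels.** Put $E=T'-T$. Expansion gives
$$\operatorname{tr}T'^4-\operatorname{tr}T^4-4\operatorname{tr}T^3E=\|TE+ET+E^2\|_{\rm HS}^2+2\|TE\|_{\rm HS}^2\ge\tfrac13\|E^2\|_{\rm HS}^2.\tag{B.4}$$
The last step uses the triangle and Cauchy–Schwarz inequalities.

The first two traces are 4-cycle densities, so they differ by at most $J^{-9}$. The kernel of $T^3$ is $\alpha$-Hölder and bounded by $1$. It is therefore uniformly within $O(L^{-\alpha})$ of a step function on the sets $Q_i\times Q_j$ that is bounded by $1$. Summing (B.3) over the $J^2$ pairs and accounting for unequal cell indices gives $\operatorname{tr}T^3E=O(L^{-\alpha}+J^{-1})$. Now (B.4) yields $\|E\|_{\rm op}^4=O(L^{-\alpha})$. ∎

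### B.2. The random perturbation

Fix $1<\rho<2-16/(d+2)$. The upper restriction is equivalent to
$$\rho\,\frac{2+\rho}{2-\rho}<\frac d2-3-\rho.$$
Choose $\kappa>(2+\rho)/(2-\rho)$ with $\kappa\rho<d/2-3-\rho$, and note that $\kappa>3$. Then choose $0<\gamma\le1/100$ so small that
$$\min\Big\{2\kappa,\ \frac d2-2d\gamma-1-\gamma\Big\}>\kappa\rho+2+\rho+\gamma\rho.\tag{B.5}$$
For $\ell\ge0$, define
$$c_\ell=2^{-\rho^\ell},\quad K_\ell=\lceil c_\ell^{-\gamma}\rceil,\quad R_\ell=\lceil c_\ell^{-(1-2\gamma)/\alpha}\rceil,\quad L_\ell=\lfloor c_\ell^{-\gamma/D}\rfloor,$$
$$\tau_\ell=c_\ell^{\,d/2-2d\gamma},\quad\theta_\ell=c_\ell^\kappa,\quad\zeta_\ell=\theta_\ell^2+\tau_\ell c_\ell^{-1-\gamma},\quad\varepsilon_{\ell+1}=\frac{\zeta_\ell}{c_\ell^2c_{\ell+1}}.$$
Since $c_{\ell+1}=c_\ell^\rho$, (B.5) implies
$$K_\ell\varepsilon_\ell=o(\theta_\ell),\qquad\tau_\ell\le\zeta_\ell\le\theta_{\ell+1}\le\theta_\ell\le c_\ell^3\quad\text{for large }\ell.\tag{B.6}$$

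**Keys.** Fix a nonzero Lipschitz function $\varphi:[0,1]^D\to[0,1]$ that vanishes on the boundary. Put $s_2=\int\varphi^2$ and $s_4=\int\varphi^4$.

Divide the cube into $R_\ell^D$ equal cubic cells. On each cell, a *key of level $\ell$* equals a copy of $\varphi$, with its argument rescaled to the cell, multiplied by a uniform random sign. Take $K_\ell$ keys $e_{\ell,1},\dots,e_{\ell,K_\ell}$. All signs, across cells, keys and levels, are independent.

**Outputs and locks.** For each grid cube $Q$ of side $1/L_\ell$, define the *target*
$$\psi_Q(x)=\min\{1,R_\ell\operatorname{dist}(x,\mathbb R^D\setminus Q)\}.$$
It satisfies
$$\|\psi_Q-1_Q\|_4\le(2D/R_\ell)^{1/4}=O(c_\ell^{1/8}).\tag{B.7}$$
The *outputs* $o_{\ell,i}$ of layer $\ell$ are the keys $o_{\ell,a}=e_{\ell,a}$ for $a\le K_\ell$, followed by these targets. There are at most $2K_\ell$ outputs.

Because $\rho<2$, we have $2K_\ell\le\binom{K_{\ell-1}}2$ for all $\ell\ge\ell_0$, if $\ell_0$ is large. Assign to each output its own unordered pair $a\ne b$, and call $g_{\ell,i}=e_{\ell-1,a}e_{\ell-1,b}$ its *lock*. Set
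$$\Delta_\ell=c_\ell\sum_i\big(o_{\ell,i}\otimes g_{\ell,i}+g_{\ell,i}\otimes o_{\ell,i}\big).$$
All outputs and locks of this layer are bounded by $1$ and are $O(R_\ell)$-Lipschitz. Hence
$$\|\Delta_\ell\|_{\mathcal B}=O(c_\ell K_\ell R_\ell^\alpha)=O(c_\ell^\gamma).$$

Finally, let $h_1,h_2,\dots$ enumerate the monomials on the cube. Let $U_i$ be uniform on $[0,1]$, independent of each other and of the signs. Choose $b_i>0$ with $\sum_ib_i\|h_i\otimes h_i\|_{\mathcal B}<\infty$, and put
$$\Delta=\sum_ib_iU_i\,h_i\otimes h_i+\sum_{\ell\ge\ell_0}\Delta_\ell.$$
The series converges in $\mathcal B$ uniformly over a compact parameter space, so $\Delta$ has compact support. Its norm can be made arbitrarily small.

Fix any $W_0\in\mathcal B$. For the rest of Sects. B.2 and B.3, let $W=W_0+\Delta$, with operator $T$. Implied constants are deterministic and independent of $\ell$. For functions, $O(\cdot)$ refers to the supremum norm. We use throughout that $T:L^1\to L^\infty$ has bounded norm.

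**Lemma B.2** (path densities are total). *Almost surely, $\operatorname{span}\{T^j1:j\ge0\}$ is dense in $L^2$.*

*Proof.* Fix $h=h_i$ and condition on everything except $U_i$. The operator has the form $T_s=A+s\,h\otimes h$, where $A$ is compact and self-adjoint and $s$ has a continuous distribution.

Suppose $h$ is not in the closed span of the $T_s^j1$. The orthogonal complement of that span is invariant and has an orthonormal eigenbasis. It therefore contains $\phi$ with
$$T_s\phi=\lambda\phi,\qquad\langle\phi,1\rangle=0,\qquad\langle\phi,h\rangle\ne0.$$
If $\lambda\notin\operatorname{spec}A$, then $\phi$ is a nonzero multiple of $(A-\lambda)^{-1}h$, so $\langle1,(A-\lambda)^{-1}h\rangle=0$. This function of $\lambda$ is analytic on the connected set $\mathbb C\setminus\operatorname{spec}A$. It is not identically zero, because $\langle1,h\rangle>0$. Thus $\lambda$ belongs to a countable set that does not depend on $s$.

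If one $\lambda$ occurs for $s$ and $s'$, with such eigenvectors $\phi,\phi'$, self-adjointness gives $(s-s')\langle\phi,h\rangle\langle\phi',h\rangle=0$. Hence $s=s'$, and only countably many values of $s$ are exceptional. Almost surely the closed span contains every monomial. ∎

Only $\Delta_\ell$ and $\Delta_{\ell+1}$ involve the signs of level $\ell$. Let $\mathcal F_\ell$ consist of

- the constant $1$ and the sections $(W-\Delta_\ell-\Delta_{\ell+1})(x,\cdot)$;
- the locks and targets of layer $\ell$;
- the outputs of layer $\ell+1$.

This family is uniformly bounded and independent of the signs of level $\ell$. By construction,
$$W(x,\cdot)=c_\ell\sum_{a\le K_\ell}g_{\ell,a}(x)\,e_{\ell,a}+c_{\ell+1}\sum_io_{\ell+1,i}(x)\,g_{\ell+1,i}+Z_x,\tag{B.8}$$
where $Z_x$ is a linear combination of members of $\mathcal F_\ell$. The absolute values of all coefficients in (B.8), including those in $Z_x$, sum to $O(1)$, since $c_\ell K_\ell=O(1)$.

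**Lemma B.3** (cancellation). *Almost surely, for all large $\ell$,*
$$\Big|\int ZZ'M\Big|\le\tau_\ell\tag{B.9}$$
*for all $Z,Z'\in\mathcal F_\ell$ and every product $M$ of at most five level-$\ell$ keys in which some key occurs an odd number of times.*

*Proof.* Condition on everything except the signs of level $\ell$. The integral is a sum of $R_\ell^D$ independent symmetric terms, each of size $O(R_\ell^{-D})$. By Lemma E.2, its absolute value exceeds $\tau_\ell/2$ with probability at most
$$2\exp(-\tau_\ell^2R_\ell^D/C)\le2\exp(-c_\ell^{-2d\gamma}/C).$$
The sections depend on $x$ in a uniformly Hölder way. Thus $\mathcal F_\ell$ has a supremum-norm net of radius $\tau_\ell/C$ whose size is polynomial in $1/c_\ell$. The number of products $M$ is also polynomial in $1/c_\ell$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

Pair (B.8) with a key or a lock, and use (B.9). For large $\ell$ this gives
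$$Te_{\ell,a}=s_2c_\ell\,g_{\ell,a}+O(\tau_\ell),\qquad Tg_{\ell+1,i}=s_4c_{\ell+1}\,o_{\ell+1,i}+O(\tau_\ell).\tag{B.10}$$
Also $\langle g_{\ell+1,i},g_{\ell+1,j}\rangle=s_41_{i=j}+O(\tau_\ell)$. Put $\lambda_\ell=s_2s_4c_\ell^2$. Applying (B.10) twice shows that, for $a\le K_\ell$,
$$T^2e_{\ell,a}=\lambda_\ell e_{\ell,a}+O(\tau_{\ell-1}),\qquad T^2g_{\ell,a}=\lambda_\ell g_{\ell,a}+O(\tau_{\ell-1}).\tag{B.11}$$

### B.3. Amplification

**Proposition B.4** (small trees locate latent points). *Almost surely there is an integer $C_1$ with the following property. For all large $\ell$, every grid cube $Q$ of side $1/L_\ell$ has some $p_Q\in\mathcal P(C_12^\ell,e^{C_12^\ell})$ with*
$$\|p_Q-1_Q\|_4<L_\ell^{-9D}.$$

*Proof.* Fix an outcome for which Lemmas B.2 and B.3 hold. All levels below are large enough for (B.6) and (B.9) to apply at that level, the preceding level and all later levels.

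Call level $\ell$ *decoded with cost $(k,B)$* if there are $v_a\in\mathcal P(k,B)$ such that, for all $a,b\le K_\ell$,
$$\|Tv_a-e_{\ell,a}\|_\infty\le\theta_\ell,\qquad\|v_a\|_1\le c_\ell^{-1-\gamma},\qquad c_\ell\langle g_{\ell,b},v_a\rangle=1_{a=b}.\tag{B.12}$$

**Step 1: linear correction.** Suppose $w_a\in\mathcal P(k,B)$ satisfy
$$Tw_a=e_{\ell,a}+O(\varepsilon_\ell),\quad\|w_a\|_1=O(1/c_\ell),\quad c_\ell\langle g_{\ell,b},w_a\rangle=1_{a=b}+O(\varepsilon_\ell).\tag{B.13}$$
The matrix $A_{ab}=c_\ell\langle g_{\ell,b},w_a\rangle$ differs from the identity by $O(K_\ell\varepsilon_\ell)=o(\theta_\ell)$ in maximum row-sum norm. The same holds for $A^{-1}$. Hence $v_a=\sum_b(A^{-1})_{ab}w_b$ satisfies (B.12) for large $\ell$, with cost $(k,2B)$.

**Step 2: starting the iteration.** Fix a large level $\ell$. By Lemma B.2, there are finite combinations $u_a$ of path densities with $\|u_a-g_{\ell,a}\|_2\le\tau_{\ell-1}$. By (B.10) and $\tau_{\ell-1}/c_\ell\le\varepsilon_\ell$, the functions $w_a=u_a/(s_4c_\ell)$ satisfy (B.13). This level is therefore decoded at some finite cost.

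**Step 3: multiplication.** Suppose level $\ell$ is decoded with cost $(k,B)$. Abbreviate $e_a=e_{\ell,a}$ and put $\eta_a=Tv_a-e_a$.

Integrate (B.8) against $v_a(x)$. By the last identity in (B.12), the first sum contributes exactly $e_a$. Thus $\eta_a$ is a signed mixture of members of $\mathcal F_\ell$ and locks $g_{\ell+1,j}$, with total weight $O(c_\ell^{-1-\gamma})$.

For a lock $g_{\ell+1,i}=e_ae_b$, define
$$u_i=(Tv_a)(Tv_b)=g_{\ell+1,i}+r_i,\qquad r_i=e_a\eta_b+e_b\eta_a+\eta_a\eta_b.$$
Then $u_i\in\mathcal P(2k+2,B^2)$ and $\|r_i\|_\infty\le3\theta_\ell$.

Let $Z$ be a member of $\mathcal F_\ell$ or a lock of layer $\ell+1$. Expand $\eta_b$ in $\langle Z,e_a\eta_b\rangle$. Each term contains one, three or five level-$\ell$ keys, so (B.9) applies. The mixture coefficients may depend on the signs, because (B.9) holds simultaneously for all these terms. Bounding $\eta_a\eta_b$ by $\theta_\ell^2$, we obtain
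$$\langle Z,r_i\rangle=O(\zeta_\ell).\tag{B.14}$$
Combining (B.8), (B.10) and (B.14) gives
$$Tu_i=s_4c_{\ell+1}\,o_{\ell+1,i}+\sum_{j\le K_\ell}z_{ij}\,g_{\ell,j}+O(\zeta_\ell),\tag{B.15}$$
where $z_{ij}=c_\ell\langle e_j,r_i\rangle$ and $\sum_j|z_{ij}|=O(\theta_\ell)$.

**Step 4: filtering.** The sum in (B.15) is still of first order in $\theta_\ell$. To remove it, set
$$S=I-T^2/\lambda_\ell,\qquad\omega=1-\lambda_{\ell+1}/\lambda_\ell.$$
For large $\ell$ we have $\omega\ge1/2$. The operator $S$ is self-adjoint, commutes with $T$, and has norm $O(c_\ell^{-2})$ on $L^\infty$. By (B.11), for $j\le K_\ell$ and $i\le K_{\ell+1}$,
$$\begin{aligned}
Sg_{\ell,j}&=O(\tau_{\ell-1}c_\ell^{-2}),\\
Se_{\ell+1,i}&=\omega e_{\ell+1,i}+O(\tau_\ell c_\ell^{-2}),\\
Sg_{\ell+1,i}&=\omega g_{\ell+1,i}+O(\tau_\ell c_\ell^{-2}).
\end{aligned}\tag{B.16}$$
For $i\le K_{\ell+1}$, put $w_i=Su_i/(\omega s_4c_{\ell+1})$. We verify the three conditions (B.13) at level $\ell+1$.

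First, apply $S$ to (B.15). Since $\tau_{\ell-1}\le\theta_\ell$, the sum contributes $O(\theta_\ell^2c_\ell^{-2})$. Therefore
$$Tw_i=e_{\ell+1,i}+O\big(\zeta_\ell c_\ell^{-2}c_{\ell+1}^{-1}\big)=e_{\ell+1,i}+O(\varepsilon_{\ell+1}).$$

Second, apply $T$ to (B.15) and use (B.10). This gives
$$T^2u_i=O(c_{\ell+1}^2+\tau_{\ell+1}+\theta_\ell+\zeta_\ell)=O(c_\ell^2).$$
Hence $Su_i=O(1)$ and $\|w_i\|_1=O(1/c_{\ell+1})$.

Third, (B.14) and (B.16) give, for $j\le K_{\ell+1}$,
$$c_{\ell+1}\langle g_{\ell+1,j},w_i\rangle=\frac{\langle Sg_{\ell+1,j},u_i\rangle}{\omega s_4}=1_{i=j}+O(\zeta_\ell c_\ell^{-2}).$$

By Step 1, level $\ell+1$ is decoded. Its trees have at most $2k+4$ non-root vertices. Its coefficient sum is $O(B^2c_\ell^{-2-\rho})$, which is at most $B^2c_\ell^{-4}$ for large $\ell$. None of the implied constants depends on $(k,B)$, so the iteration continues indefinitely.

**Step 5: cost and targets.** The costs satisfy
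$$k_{\ell+1}=2k_\ell+4,\qquad\log B_{\ell+1}\le2\log B_\ell+4\rho^\ell\log2.$$
Since $\rho<2$, both $k_\ell/2^\ell$ and $(\log B_\ell)/2^\ell$ are bounded above. The bounds depend on the outcome through Step 2.

If $o_{\ell+1,i}=\psi_Q$ is a target, take $p_Q=Tu_i/(s_4c_{\ell+1})$. Its cost has the required form. By (B.15) and (B.6),
$$p_Q=\psi_Q+O(\theta_\ell/c_{\ell+1})=\psi_Q+O(c_{\ell+1}^{1/2}).$$
With (B.7), this gives $\|p_Q-1_Q\|_4=O(c_{\ell+1}^{1/8})$. For large $\ell$, the error is smaller than $c_{\ell+1}^{9\gamma}\le L_{\ell+1}^{-9D}$. ∎

### B.4. Proof of Theorem 4.4

For fixed $C_1$ and $\ell$, the approximation property in Prop. B.4 is an open condition on $W$. The set of kernels for which the proposition's conclusion fails is therefore Borel. Since $W_0$ was arbitrary, this set is shy. Take a sequence of values $\rho$ increasing to $2^{\beta_*}$. By Lemma E.1, almost every $W\in\mathcal K$ satisfies the conclusion for all of them.

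Fix such a $W$ and $\beta<\beta_*$. Choose $\rho=2^{\beta'}$ in the sequence with $\beta'>\beta$. Given a large $N$, take the largest $\ell$ with $4C_12^\ell+1\le N$. Then
$$\log L_\ell\asymp\rho^\ell\asymp N^{\beta'},$$
and the coefficient bound $B=e^{C_12^\ell}$ satisfies $B^4\le e^N$.

Suppose $\delta_N(\mathcal G,\mathcal G')\le e^{-2N}$. Since $\beta'<1$, we have $B^4\delta_N\le e^{-N}\le L_\ell^{-9D}$ for large $N$. Lemma B.1 then gives
$$\operatorname{dist}(\mathcal G,\mathcal G')\le CL_\ell^{-\alpha/4}\le\exp(-N^\beta)$$
once $N$ exceeds a threshold that does not depend on $\mathcal G'$. ∎

## C. Size Generalization

**Lemma C.1** (continuity of MPNNs). *Under Assumption A.2, if $\operatorname{dist}(\mathcal G,\mathcal G')<1$, then*
$$\sup_\Theta\mathcal W_2\big(\nu_\Theta(\mathcal G),\nu_\Theta(\mathcal G')\big)\le C\operatorname{dist}(\mathcal G,\mathcal G')^{2/(F_{\max}+2)}.$$

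*Proof.* Work on a coupling with $\|T-T'\|_{\rm op}+\|f-f'\|_2\le t\le1$. All embeddings are uniformly bounded. Let $u,u'$ be the inputs to one layer in the two models.

Partition the range of $u$ into $O(r^{-F_{\max}})$ sets of diameter at most $r$, with representatives $z_j$. Replace $u(x)$ by its representative in
$$\int(W-W')(x,y)\,\Phi(u(x),u(y))\,dy.$$
This changes the expression by $O(r)$. On the preimage of the $j$th set, the new expression equals $(T-T')\Phi(z_j,u)$, whose $L^2$ norm is $O(t)$. The preimages are disjoint, so the original expression has norm $O(r+r^{-F_{\max}/2}t)$. Choose $r=t^{2/(F_{\max}+2)}$, making this $O(r)$.

Replacing $u$ by $u'$ in the integral against $W'$ costs $O(\|u-u'\|_2)$. The degree functions differ by at most $t$ in $L^2$, and the denominators are at least $d_{\min}$. The outputs of the layer thus differ by $O(\|u-u'\|_2+r)$. Induction over the layers and an infimum over couplings complete the proof. ∎

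**Proof of Theorem 4.6.** Each estimate averages $n$ independent variables in $[0,1]$. By Lemma E.2, it misses its mean by more than $e^{-2m}/2$ with probability at most
$$2\exp(-ne^{-4m}/2)\le2\exp(-n^{1/5}/2).$$
There are at most $Y(2F+2)4^m\le2Y(F+1)n$ estimates. A union bound proves the first assertion.

On this event, every consensus satisfies $\delta_m(\mathcal G^j,\widehat{\mathcal G}^j)\le e^{-2m}$. Apply Thm. 4.4 with some $\beta'\in(\beta,\beta_*)$, followed by Lemma C.1 and the Lipschitz property of the loss. The total error is at most
$$C\exp\Big(-\frac{2m^{\beta'}}{F_{\max}+2}\Big).$$
Since $m\ge\min\{N,\log n\}/10$, this is at most the claimed bound when $\min\{N,\log n\}$ is large. ∎

## D. The Lower Bound

We perturb the kernel in more directions than there are $N$-node graphs. The following lemma shows that a typical level set of the subgraph densities is not too small.

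**Lemma D.1** (fibers of polynomial maps). *Let $p\ge2$, and let $\Pi:\mathbb R^p\to\mathbb R^s$ be a polynomial map of degree at most $p$, with $s<p$. For all $t\in[0,1]^p$ outside a set of measure $C/p$, there is $t'\in[0,1]^p$ with*
$$\Pi(t')=\Pi(t),\qquad|t'-t|\ge p^{-8}.$$
*The constant $C$ is absolute.*

*Proof.* Let $k<p$ be the maximal rank of the Jacobian of $\Pi$. Reorder components and coordinates so that its leading $k\times k$ minor is not identically zero. Define a vector field $v$ by
$$v\cdot\nabla h=\det\frac{\partial(\Pi_1,\dots,\Pi_k,h)}{\partial(t_1,\dots,t_{k+1})}.$$
It is a nonzero polynomial field of degree at most $p^2$. It is divergence-free, by equality of mixed derivatives. By maximality of $k$, it annihilates every component of $\Pi$. Its flow therefore preserves both volume and $\Pi$.

Normalize $\max_{[0,1]^p}|v|=1$. Applying Lemma E.3 to $|v|^2$ shows that $|v|\ge(4p^2)^{-p^2}$ outside a set of measure $1/p$. Put $r=p^{-8}$, and also discard the points within $r$ of the boundary, which have measure at most $2pr$. The remaining points fall into $O(p^3)$ dyadic ranges $\lambda\le|v(t)|<2\lambda$.

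Fix one range. Call $t$ *bad* if its orbit stays at distance less than $r$ from $t$ up to time $2r/\lambda$. A bad orbit remains in the cube during this time. Its velocity must at some time differ from $v(t)$ by $\lambda/2$, since otherwise its displacement would be at least $r$. Until the first such time, $|v|\le3\lambda$. The acceleration is $(\nabla v)v$, so along a bad orbit
$$\int_0^{2r/\lambda}1_{\{|v|\le3\lambda\}}\,\|\nabla v\|\,du\ge\frac16.$$
Integrating over bad points and using volume preservation bounds their measure by
$$\frac{12r}\lambda\sum_{i,j}\int_{[0,1]^p}1_{\{|v_j|\le3\lambda\}}\,|\partial_iv_j|.$$
On a coordinate line, $v_j$ has at most $p^2$ intervals of monotonicity. Each integral is therefore at most $6\lambda p^2$, and the bad measure is at most $72rp^4$. Summing over the ranges gives $O(1/p)$. Every other remaining orbit reaches distance $r$ inside the cube, which supplies $t'$. ∎

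**Proof of Theorem 4.5.** For each $N\ge2$, put
$$p=2^{N^2},\qquad R=p\lceil p^{10/\alpha}\rceil,\qquad\sigma=R^{-2\alpha}.$$
Then $p^{10}\le R^\alpha\le2p^{11}$. Take a random key $e$ on the grid of side $1/R$, as in Sect. B.2, and define
$$\phi_i=\sqrt{p/s_2}\;e\;1_{\{(i-1)/p\le x_1<i/p\}},\qquad i\le p.$$
These functions are orthonormal. They are Lipschitz because $e$ vanishes on cell boundaries. For $t$ uniform on $[0,1]^p$, set
$$\Gamma_N(t)=\sigma\sum_{i\le p}(4i+t_i)\,\phi_i\otimes\phi_i.$$
Its Hölder norm is $O(\sigma p^3R^\alpha)=O(p^{-7})$. Choose all signs and parameters independently, also across $N$. Then $\Gamma=\sum_N\Gamma_N$ is compactly supported in $\mathcal B$.

Fix $W_0\in\mathcal B$ and put $W=W_0+\Gamma$. For a given $N$, write $W=W_t=A+\Gamma_N(t)$.

**Equal laws.** Condition on everything except $t$. The homomorphism densities of the $2^{\binom N2}<p$ graphs on $\{1,\dots,N\}$ are polynomials in $t$ of degree at most $N^2\le p$. By Lemma D.1, with probability $1-O(1/p)$ there is $t'$ with the same densities and
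$$|t_i-t_i'|\ge p^{-9}\quad\text{for some }i.\tag{D.1}$$

The kernel $A$ is uniformly bounded and independent of the signs in $e$, so $\mathbb E\|A\phi_j\|_2^2=O(R^{-D})$. By Markov's inequality and $D>14\alpha$, with probability $1-O(1/p)$,
$$\sum_j\|A\phi_j\|_2\le p^2R^{-D/2}\le\sigma p^{-48}.\tag{D.2}$$
By Borel–Cantelli, (D.1) and (D.2) hold almost surely for all large $N$. If $W\in\mathcal K$, then $W_{t'}\in\mathcal K$ for large $N$. Inclusion–exclusion shows that $W_t$ and $W_{t'}$ have the same unweighted $N$-node law.

**Different spectra.** Let $P$ be the orthogonal projection onto the span of the $\phi_j$, and let $A^\perp=(I-P)A(I-P)$. By (D.2), the trace norm of $A-A^\perp$ is at most $2\sigma p^{-48}$.

For the index $i$ in (D.1), consider the 1-Lipschitz function
$$\Lambda(u)=\big(\sigma-|u-\sigma(4i+1)|\big)_+.$$
The operators $A^\perp$ and $\Gamma_N(t)$ act on orthogonal subspaces, so
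$$\operatorname{tr}\Lambda\big(A^\perp+\Gamma_N(t)\big)=\operatorname{tr}\Lambda(A^\perp)+\sigma t_i.$$
The trace-norm bound in Lemma E.4 gives
$$\big|\operatorname{tr}\Lambda(W_t)-\operatorname{tr}\Lambda(W_{t'})\big|\ge\sigma p^{-9}-4\sigma p^{-48}\ge\tfrac12\sigma p^{-9}.$$
A graphon has at most $\sigma^{-2}$ eigenvalues above $\sigma$, and $\Lambda$ vanishes on $(-\infty,\sigma]$. Some pair of correspondingly ordered positive eigenvalues therefore differs by at least
$$\tfrac12\sigma^3p^{-9}\ge p^{-75}/128\ge e^{-60N^2}.$$
Lifting a kernel to a coupling preserves its nonzero spectrum. The operator-norm bound in Lemma E.4 now gives $\operatorname{gap}_N\ge e^{-60N^2}$.

**Measurability.** For each $N$, consider the kernels $W\in\mathcal K$ that admit a $[0,1]$-valued competitor $W+\sigma\sum_iu_i\phi_i\otimes\phi_i$, with $u\in[-1,1]^p$ and some choice of signs, having equal densities and spectral separation at least $e^{-60N^2}$. This set is relatively closed, by compactness. The kernels of $\mathcal K$ that miss infinitely many of these sets form a Borel set, and we have shown that it is shy. ∎

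## E. Third-party Lemmas

**Lemma E.1** (Hunt et al., 1992). *In a Banach space, a countable union of shy sets is shy, and a shy set has empty interior.*

**Lemma E.2** (Hoeffding, 1963). *If $Z_i\in[a_i,b_i]$ are independent and $u>0$, then*
$$\mathbb P\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\ge u\Big)\le2\exp\Big(-\frac{2u^2}{\sum_i(b_i-a_i)^2}\Big).$$

**Lemma E.3** (Remez inequality; Brudnyi & Ganzburg, 1973). *For a real polynomial $P$ of degree at most $k$ and a set $E\subset[0,1]^p$ of positive measure,*
$$\sup_{[0,1]^p}|P|\le(4p/|E|)^k\sup_E|P|.$$

**Lemma E.4** (Weyl and Lidskii inequalities; Bhatia, 1997, Ch. III). *For compact self-adjoint operators $A,B$, list the positive eigenvalues in decreasing order, padded with zeros. Then*
$$\sup_k|\lambda_k(A)-\lambda_k(B)|\le\|A-B\|_{\rm op},\qquad\sum_k|\lambda_k(A)-\lambda_k(B)|\le\|A-B\|_{\rm tr}.$$
The cited matrix inequalities extend to compact operators by finite-rank compression.
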